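# THE EXACT STEPSIZE RANGE OF TWO RELAXED CQ-ALGORITHMS FOR THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Peng, Shi and Chen solve the split equality problem $Ax=By$, $x\in C$, $y\in Q$, by self-adaptive relaxed CQ-algorithms that project onto two half-spaces. Their stepsize factors $\rho_n$ must stay in a compact subinterval of $(0,2)$. For their first two algorithms, with Mann parameters $\beta_n\in(0,1]$, we prove strong convergence to the minimum-norm solution under the condition $\rho_n+2\beta_n\le4$, equality included. We assume that the problem is consistent, that the subgradients are bounded on bounded sets, and that $\rho_n$ and $\beta_n$ are bounded away from zero. If $(\beta_n,\rho_n)$ accumulates at $(1,2)$, we also assume that $[A,-B]$ has closed range or is injective. The result is sharp: every constant pair with $\rho+2\beta>4$ can produce divergence in the plane, and the extra assumption at $(1,2)$ cannot be omitted. It becomes unnecessary if the half-space is built at the point being projected.

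**Keywords.** Minimum-norm solution; Relaxed CQ-algorithm; Self-adaptive stepsize; Sharp stepsize bound; Split equality problem.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's Split Equality Problem (SEP) [1] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. With $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$, the solution set is $\Gamma=S\cap\ker G$.

Projections onto $C$ and $Q$ can be expensive, so Yang [3] and Moudafi [4] used half-spaces built from subgradients. To avoid operator norms, López et al. [5] adopted a stepsize of Polyak's type [6]. Dong, He and Zhao [7] gave a version of it for the SEP. Shi, Chen and Wu [8] obtained strong convergence to the minimum-norm solution by inserting a factor $1-\alpha_n$; see also [9]. Yu and Wang [10] intersected the current half-space with the preceding one, and Ling, Tong and Shi [11] developed strongly convergent variants.

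In 2024, Cao, Peng, Shi and Chen [12] combined these devices. Their first two algorithms can be written together as

$$w_{n+1}=(1-\beta_n)w_n+\beta_nP_{S_n\cap S_{n-1}}\big[(1-\alpha_n)(w_n-\gamma_nG^*Gw_n)\big],\qquad \gamma_n=\frac{\rho_n\|Gw_n\|^2}{\|G^*Gw_n\|^2}, \tag{1.2}$$

where $S_n\supset S$ is a subgradient half-space built at $w_n$. Theorem 3.1 of [12] treats $\beta_n\equiv1$, and Theorem 4.1 of [12] treats $\beta_n$ bounded away from $0$ and $1$. Both assert that $w_n\to P_\Gamma(0)$ under the condition

$$\inf_n\rho_n(2-\rho_n)>0. \tag{1.3}$$

Up to normalization, the bound $\rho_n<2$ is also imposed in [5, 7, 10, 11].

In this paper, we replace (1.3) by $\inf_n\rho_n>0$ and

$$\rho_n+2\beta_n\le4. \tag{1.4}$$

We consider consistent problems with subgradients bounded on bounded sets, and parameters with $\inf_n\beta_n>0$, $\beta_n\le1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Our results are as follows.

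- Under (1.4), iteration (1.2) converges strongly if $(\beta_n,\rho_n)$ does not accumulate at $(1,2)$. For the value $\beta_n=1/2$ used in the experiments of [12], this permits $\rho_n=3$.
- If $G$ has closed range or is injective, accumulation at $(1,2)$ is allowed too. This covers all finite-dimensional problems and all problems with $B=I$. The older half-space is essential here: with $S_n$ alone, the iteration can cycle in the plane.
- Convergence can fail for every constant pair violating (1.4). It can also fail at $(1,2)$ when the range of $G$ is not closed, for any fixed number of stored half-spaces.
- If the half-space is built at the point being projected, (1.4) suffices for every $G$.

Condition (1.4) has a known counterpart for a fixed stepsize $\gamma=\rho/\|G\|^2$. The relaxed forward–backward operator is averaged when $\rho+2\beta<4$; see Latafat and Patrinos [13] and Giselsson and Moursi [14]. On the boundary it is nonexpansive, so Halpern's iteration for it is covered by Wittmann's theorem [15]. The completion of squares in our first estimate is modeled on this theory. These results do not apply to (1.2), because $\gamma_n\|G\|^2$ can be arbitrarily large, the adaptive step need not be nonexpansive, and the half-spaces move.

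At $(1,2)$ the adaptive step is a reflection and gives no descent. We therefore study long stretches of iterates and show that midpoints of consecutive iterates are nearly solutions. This is related to the alignment effect of the doubled steepest descent step for unconstrained quadratics, studied by De Asmundis et al. [16].

Section 2 contains two lemmas. Section 3 treats (1.2), and Section 4 treats the variant with the relocated half-space. Section 5 proves sharpness, and Section 6 concludes.

## 2. Preliminaries

We use the following notation.

- $P_K$ is the metric projection onto a nonempty closed convex set $K$. A point $p\in K$ equals $P_Kd$ if and only if $\langle d-p,p-z\rangle\ge0$ for all $z\in K$.
- $T=G^*G$. Note that $Tw=0$ if and only if $Gw=0$.
- $Fw=\dfrac{\|Gw\|^2}{\|Tw\|^2}Tw$ if $Gw\ne0$, and $Fw=0$ otherwise.
- $R=I-2F$.

The maps $F$ and $R$ are nonlinear in general, and are continuous outside $\ker G$.

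**Lemma 2.1.** *Let $w\in H$, $z\in\ker G$ and $\lambda>0$. Then:*

(i) *$\langle Fw,z\rangle=0$ and $\langle Fw,w-z\rangle=\|Fw\|^2$. Hence $\|Fw\|\le\|w\|$ and $\|Rw\|=\|w\|$.*

(ii) *$R(\lambda w+z)=\lambda Rw+z$.*

(iii) *$\|GRw\|^2=\|Gw\|^2+\|G(w+Rw)\|^2$.*

*Proof.* Parts (i) and (ii) follow from the definitions. For (iii), observe that

$$\langle G(w+Rw),Gw\rangle=2\|Gw\|^2-2\langle Fw,Tw\rangle=0,$$

and apply Pythagoras' theorem to $GRw=G(w+Rw)-Gw$. □

The next lemma is a variant of the lemma of He and Yang [17]. It allows us to use any fixed number of consecutive steps.

**Lemma 2.2.** *Let $h_n,\xi_n\ge0$, let $\{\theta_n\}$ be bounded, and let $\delta_n\in(0,1)$ satisfy $\delta_n\to0$ and $\sum\delta_n=\infty$. Suppose that*

$$h_{n+1}\le(1-\delta_n)h_n+\delta_n\theta_n-\xi_n. \tag{2.1}$$

*Call a subsequence $\{n_i\}$ quiet if $\lim_i\xi_{n_i+j}=0$ for every $j\ge0$. If $\limsup_i\theta_{n_i}\le0$ for every quiet subsequence, then $h_n\to0$.*

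*Proof.* Fix $\varepsilon>0$. There is an integer $k\ge1$ such that

$$n\ge k\ \text{ and }\ \theta_n>\varepsilon\quad\Longrightarrow\quad\sum_{j=0}^k\xi_{n+j}\ge\frac1k.$$

Otherwise, choosing a violating index for each $k$ would give a quiet subsequence on which $\theta_n>\varepsilon$. Since $\delta_n\theta_n\to0$, for all large $n$ we have

$$\delta_n\theta_n\le\delta_n\varepsilon+\frac1{k+1}\sum_{j=0}^k\xi_{n+j}.$$

Put $\Xi_n=\sum_{j=0}^{k-1}\frac{k-j}{k+1}\xi_{n+j}\ge0$. Then $\Xi_n-\Xi_{n+1}=\xi_n-\frac1{k+1}\sum_{j=0}^k\xi_{n+j}$. Thus (2.1) gives, for large $n$,

$$h_{n+1}-\Xi_{n+1}\le(1-\delta_n)(h_n-\Xi_n)+\delta_n\varepsilon.$$

As $\sum\delta_n=\infty$, we obtain $\limsup_n(h_n-\Xi_n)\le\varepsilon$. Applying (2.1) $k$ times also gives

$$h_{n+k}\le h_n-\sum_{j=0}^{k-1}\xi_{n+j}+o(1)\le h_n-\Xi_n+o(1).$$

Hence $\limsup_nh_n\le\varepsilon$. □

## 3. The First Algorithm

**Assumption 1.**

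(A1) $\Gamma\ne\emptyset$. We write $w^*=P_\Gamma(0)$.

(A2) $S=\{w:s(w)\le0\}$, where $s:H\to\mathbb R$ is convex and continuous, and $\partial s$ is bounded on bounded sets.

The boundedness in (A2) is automatic in finite dimensions. The proofs in [12] also use bounded subgradients, although this is not listed among the assumptions there.

**Assumption 2.**

(A3) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(A4) $\inf_n\beta_n>0$, $\inf_n\rho_n>0$, and $\beta_n\le1$ and $\rho_n+2\beta_n\le4$ for all $n$.

For $v\in H$ and a chosen $\eta\in\partial s(v)$, put

$$S(v)=\{w:s(v)+\langle\eta,w-v\rangle\le0\}.$$

Then $S\subset S(v)$, and

$$p\in S(v)\quad\Longrightarrow\quad s(v)\le\|\eta\|\,\|v-p\|. \tag{3.1}$$

**Algorithm 1.** *Initialization:* Take $w_0,w_1\in H$, and put $S_0=S(w_0)$.

*Iterative Step:* For $n\ge1$, put $S_n=S(w_n)$ and choose a closed convex set $K_n$ with $S\subset K_n\subset S_n\cap S_{n-1}$. Compute

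$$d_n=(1-\alpha_n)(w_n-\rho_nFw_n),\qquad p_n=P_{K_n}d_n,\qquad w_{n+1}=(1-\beta_n)w_n+\beta_np_n. \tag{3.2}$$

For $K_n=S_n\cap S_{n-1}$, this is exactly (1.2). We let the iteration run without a stopping rule.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Suppose that at least one of the following is true:*

(a) *$(1,2)$ is not a cluster point of $\{(\beta_n,\rho_n)\}$;*

(b) *$G$ has closed range;*

(c) *$G$ is injective.*

*Then every sequence $\{w_n\}$ produced by Algorithm 1 converges strongly to $w^*$.*

*Proof.* The proof has five steps. In the first four, we use only that $K_n$ is closed, convex and contains $S$.

**Step 1. The basic estimate.** Put $h_n=\|w_n-w^*\|^2$, $g_n=Fw_n$, and

$$\delta_n=\alpha_n\beta_n,\qquad b_n=\frac{\beta_n(1-\alpha_n)}{1-\delta_n}\le\beta_n,\qquad \sigma_n=4-2\beta_n-\rho_n\ge0,$$

$$z_n=\frac{w^*}{1-\alpha_n},\qquad e_n=w_n-\frac{p_n}{1-\alpha_n},\qquad r_n=e_n-2g_n,\qquad u_n=w_n-b_ne_n.$$

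Then $z_n\in\ker G$ and $w_{n+1}=(1-\delta_n)u_n$. Since $w^*\in K_n$,

$$\pi_n:=\frac{\langle d_n-p_n,p_n-w^*\rangle}{(1-\alpha_n)^2}=\langle e_n-\rho_ng_n,\ w_n-z_n-e_n\rangle\ge0. \tag{3.3}$$

By Lemma 2.1(i),

$$\langle e_n,w_n-z_n\rangle=\pi_n+\|e_n\|^2+\rho_n\|g_n\|^2-\rho_n\langle g_n,e_n\rangle.$$

Expanding $\|u_n-z_n\|^2$ and completing the square gives

$$\|u_n-z_n\|^2=\|w_n-z_n\|^2-b_n\Big[2\pi_n+\Big(2-b_n-\frac{\rho_n}2\Big)\|e_n\|^2+\frac{\rho_n}2\|r_n\|^2\Big].$$

Moreover,

$$\|u_n-w^*\|^2-h_n=\|u_n-z_n\|^2-\|w_n-z_n\|^2-\frac{2b_n\alpha_n}{1-\alpha_n}\langle e_n,w^*\rangle,$$

and $\langle e_n,w^*\rangle=\langle r_n,w^*\rangle$ by Lemma 2.1(i). Multiplying by $1-\delta_n$ and using $b_n\le\beta_n$, we get

$$(1-\delta_n)\big(\|u_n-w^*\|^2-h_n\big)\le-\beta_n(1-\alpha_n)\Big[2\pi_n+\frac{\sigma_n}2\|e_n\|^2+\frac{\rho_n}2\|r_n\|^2\Big]-2\delta_n\langle r_n,w^*\rangle.$$

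Choose $\mu>0$ with $\beta_n(1-\alpha_n)\min\{1,\rho_n\}\ge4\mu$ for all $n$, and define

$$\xi_n=\mu\big(\pi_n+\sigma_n\|e_n\|^2+\|r_n\|^2\big).$$

Since $-2\delta_n\langle r_n,w^*\rangle\le\mu\|r_n\|^2+\delta_n^2\|w^*\|^2/\mu$, it follows that

$$(1-\delta_n)\|u_n-w^*\|^2\le(1-\delta_n)h_n-\xi_n+\delta_n^2\|w^*\|^2/\mu. \tag{3.4}$$

**Step 2. Boundedness.** We have $w_{n+1}-w^*=(1-\delta_n)(u_n-w^*)-\delta_nw^*$. Convexity of the squared norm and (3.4) give

$$h_{n+1}\le(1-\delta_n)h_n+\delta_n(1+1/\mu)\|w^*\|^2.$$

Hence $\{w_n\}$ is bounded, and so are $\{g_n\}$, $\{d_n\}$, $\{p_n\}$ and $\{e_n\}$.

Now apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ to the same decomposition. Together with (3.4), this yields (2.1) with the bounded sequence

$$\theta_n=2\langle w^*-w_{n+1},w^*\rangle+\delta_n\|w^*\|^2/\mu.$$

In case (c), we have $w^*=0$ and $\theta_n=0$, so Lemma 2.2 finishes the proof. In the other cases, it remains to show that $\limsup_i\theta_{n_i}\le0$ for every quiet subsequence.

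**Step 3. Steps with small $\xi_n$ are nearly reflections.** Consider any subsequence along which $\xi_n\to0$. All limits in this step are taken along it. Substituting $e_n=2g_n+r_n$ into (3.3), and using $r_n\to0$ and Lemma 2.1(i), we find

$$\pi_n=(\rho_n-2)\|g_n\|^2+o(1).$$

Also $\sigma_n\|e_n\|^2=4\sigma_n\|g_n\|^2+o(1)$. Thus $(\rho_n-2)\|g_n\|^2\to0$ and $\sigma_n\|g_n\|^2\to0$. Since $\sigma_n+\rho_n-2=2(1-\beta_n)$ and the parameters are bounded,

$$\big(|\rho_n-2|+1-\beta_n\big)\|g_n\|\to0. \tag{3.5}$$

We have the identities

$$p_n=(1-\alpha_n)(Rw_n-r_n),\qquad d_n=(1-\alpha_n)\big(Rw_n+(2-\rho_n)g_n\big),$$

$$w_{n+1}-p_n=(1-\beta_n)(w_n-p_n).$$

The first gives $w_n-p_n=2g_n+o(1)$. By (3.5), we conclude that

$$p_n-Rw_n\to0,\qquad d_n-Rw_n\to0,\qquad w_{n+1}-Rw_n\to0. \tag{3.6}$$

**Step 4. Midpoints.** Let $\{n_i\}$ be quiet. Write

$$w_{i,j}=w_{n_i+j},\qquad m_{i,j}=\tfrac12(w_{i,j}+w_{i,j+1}).$$

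By a diagonal extraction, we may assume that $\theta_{n_i}$ converges to its original upper limit and that the limits

$$\zeta=\lim_i\langle w^*-w_{i,0},w^*\rangle,\qquad \lambda_j=\lim_i\|Gw_{i,j}\|^2\quad(j\ge0)$$

exist. For each fixed $j$, (3.6) gives $w_{i,j+1}-Rw_{i,j}\to0$. Since $\langle Rw,w^*\rangle=\langle w,w^*\rangle$ for all $w$, induction on $j$ shows that

$$\lim_i\langle w^*-w_{i,j},w^*\rangle=\zeta\qquad(j\ge0). \tag{3.7}$$

In particular, $\theta_{n_i}\to2\zeta$.

By Lemma 2.1(iii), $4\|Gm_{i,j}\|^2\to\lambda_{j+1}-\lambda_j$ as $i\to\infty$. The bounded sequence $\{\lambda_j\}$ is therefore nondecreasing, and

$$\varepsilon_j:=\lim_i2\|Gm_{i,j}\|=(\lambda_{j+1}-\lambda_j)^{1/2}\to0\qquad(j\to\infty). \tag{3.8}$$

We claim that it suffices to prove

$$\limsup_{j\to\infty}\ \limsup_{i\to\infty}\ s(w_{i,j})\le0. \tag{3.9}$$

Indeed, by convexity, (3.9) then holds with $m_{i,j}$ in place of $w_{i,j}$. Using (3.7) and (3.8), we can choose indices $i(j)$ such that the points $\bar m_j=m_{i(j),j}$ satisfy

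$$\limsup_js(\bar m_j)\le0,\qquad G\bar m_j\to0,\qquad\langle w^*-\bar m_j,w^*\rangle\to\zeta.$$

The bounded sequence $\{\bar m_j\}$ has a weak cluster point $\bar w$. As $s$ is weakly lower semicontinuous and $G$ is weakly continuous, $\bar w\in\Gamma$. Since $w^*=P_\Gamma(0)$, we obtain $\zeta=\langle w^*-\bar w,w^*\rangle\le0$, as required.

**Step 5. Proof of (3.9).** Let $L$ bound the subgradients of $s$ on a ball containing all $w_n$ and $d_n$. Fix $j$, put $n=n_i+j$, and let $i\to\infty$.

In case (a), (3.5) gives $g_n\to0$, so $w_n-p_n\to0$. Since $p_n\in S_n$, (3.1) yields $s(w_n)\le L\|w_n-p_n\|\to0$.

In case (b), there is $\kappa>0$ with $\|v\|\le\kappa\|Gv\|$ for all $v\in(\ker G)^\perp$. By (3.6) at the indices $n$ and $n+1$,

$$2(m_{i,j+1}-m_{i,j})=w_{n+2}-w_n=-2(g_n+g_{n+1})+o(1).$$

Since $g_n+g_{n+1}\in(\ker G)^\perp$, this implies

$$\limsup_i\|w_{n+2}-w_n\|\le\kappa(\varepsilon_j+\varepsilon_{j+1}).$$

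We now use the older half-space: $p_{n+1}\in K_{n+1}\subset S_n$. By (3.6), $p_{n+1}-w_{n+2}\to0$. Hence (3.1) gives

$$\limsup_is(w_{i,j})\le L\limsup_i\|w_n-p_{n+1}\|\le L\kappa(\varepsilon_j+\varepsilon_{j+1}).$$

By (3.8), this proves (3.9). In both cases, Lemma 2.2 now gives $h_n\to0$. □

**Remark 3.2.** Condition (1.3) implies (a). Thus, under (A2), Theorem 3.1 contains Theorems 3.1 and 4.1 of [12], and it needs none of their conditions on $|\alpha_{n+1}-\alpha_n|$. Condition (b) holds if $H$ or $H_3$ is finite-dimensional. It also holds if $A$ or $B$ is surjective, and in particular if $B=I$.

The algorithms in [12] are also written componentwise, with the stepsize of [7]. Let $C=\{c\le0\}$ and $Q=\{q\le0\}$. Let $C_n$ and $Q_n$ be the subgradient half-spaces of $c$ at $x_n$ and of $q$ at $y_n$. With $v_n=Ax_n-By_n$, that version reads

$$\begin{cases}x_{n+1}=(1-\beta_n)x_n+\beta_nP_{C_n\cap C_{n-1}}\big[(1-\alpha_n)(x_n-\gamma_nA^*v_n)\big],\\[2pt] y_{n+1}=(1-\beta_n)y_n+\beta_nP_{Q_n\cap Q_{n-1}}\big[(1-\alpha_n)(y_n+\gamma_nB^*v_n)\big],\end{cases} \tag{3.10}$$

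where $\gamma_n=\tau_n\|v_n\|^2/\max\{\|A^*v_n\|^2,\|B^*v_n\|^2\}$, and $\gamma_n=0$ if $v_n=0$. This stepsize differs from the one in (1.2), and so does its admissible range.

**Corollary 3.3.** *Let (A1) and (A3) hold, and let $c,q$ be continuous convex functions with subdifferentials bounded on bounded sets. Assume that $\inf\beta_n>0$, $\inf\tau_n>0$, $\beta_n\le1$ and $\tau_n+\beta_n\le2$. If $(1,1)$ is a cluster point of $\{(\beta_n,\tau_n)\}$, assume also that $G$ has closed range or is injective. Then the iterates (3.10) converge strongly to $w^*$.*

*Proof.* Take $s(x,y)=\max\{c(x),q(y)\}$, and at each $w_n=(x_n,y_n)$ use the subgradient supplied by the larger term. Then (A2) holds and $C_n\times Q_n\subset S_n$. So $K_n=(C_n\cap C_{n-1})\times(Q_n\cap Q_{n-1})$ is admissible.

Since $\|Tw_n\|^2=\|A^*v_n\|^2+\|B^*v_n\|^2$, iteration (3.10) has the form (3.2) with some $\rho_n\in[\tau_n,2\tau_n]$. Thus (A4) holds. If $(\beta_n,\rho_n)\to(1,2)$ along a subsequence, then $\rho_n/2\le\tau_n\le2-\beta_n$ forces $\tau_n\to1$ along it. Theorem 3.1 therefore applies. □

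## 4. The Second Algorithm

No condition on $G$ is needed if $s$ is linearized at $d_n$. The method still uses one subgradient per step.

**Algorithm 2.** *Initialization:* Take $w_1\in H$.

*Iterative Step:* For $n\ge1$, compute $d_n$ by (3.2). Choose a closed convex set $K_n$ with $S\subset K_n\subset S(d_n)$, and compute $p_n$ and $w_{n+1}$ by (3.2).

One may take $K_n=S(d_n)$, its intersection with earlier half-spaces, or $S$ itself.

**Theorem 4.1.** *Under Assumptions 1 and 2, every sequence $\{w_n\}$ produced by Algorithm 2 converges strongly to $w^*$.*

*Proof.* Steps 1–4 of the proof of Theorem 3.1 apply, so we only need (3.9). Take $L$ as in Step 5. Fix $j\ge0$ and put $n=n_i+j$. By (3.1) and the subgradient inequality,

$$s(w_{n+1})\le s(d_n)+L\|w_{n+1}-d_n\|\le L\|d_n-p_n\|+L\|w_{n+1}-d_n\|.$$

By (3.6), the right-hand side tends to zero as $i\to\infty$. This proves (3.9). □

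## 5. Sharpness of the Results

In the constructions below, $H_2=\{0\}$, so that $G=A$ and $S=C$. Remark 5.6 transfers them to (3.10) with two nontrivial components.

**Proposition 5.1.** *Let $\beta_n\equiv\beta\in(0,1]$ and $\rho_n\equiv\rho>4-2\beta$. There exist a problem in $\mathbb R^2$ satisfying Assumption 1, starting points, and $\bar\alpha>0$ such that $\|w_n\|\to\infty$ in both algorithms whenever $0<\alpha_n\le\bar\alpha$ for all $n$.*

*Proof.* Put $m_0=\beta/(2-\beta)$ and $a=m_0(1-m_0)/2\ge0$. For a small $\varepsilon>0$, let

$$G=\operatorname{diag}(\varepsilon\sqrt a,\,1),\qquad s(w)=|w^{(2)}|-\varepsilon w^{(1)}.$$

Then $0\in\Gamma$. For $w=x(1,\varepsilon m)$ with $x,m>0$,

$$w-\rho Fw=x\big(1-a\gamma\varepsilon^2,\ -\varepsilon(\gamma-1)m\big),\qquad\gamma=\rho\,\frac{a+m^2}{a^2\varepsilon^2+m^2}.$$

Define $\Lambda(m,\varepsilon)=(\gamma-1)m-a\gamma-1$. At $(m,\varepsilon)=(m_0,0)$ we have $\gamma=\rho/\beta$, and

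$$\Lambda(m_0,0)=(1+m_0)\Big(\frac{\rho}{4-2\beta}-1\Big)>0.$$

Suppose that $\Lambda(m,\varepsilon)>0$. Then $d=(1-\alpha)(w-\rho Fw)$ has a negative second coordinate and lies outside the half-plane $E=\{v:-v^{(2)}\le\varepsilon v^{(1)}\}$. Its projection is

$$P_Ed=(1-\alpha)x\omega\,(1,-\varepsilon),\qquad\omega=1+\frac{\varepsilon^2\Lambda(m,\varepsilon)}{1+\varepsilon^2}.$$

This point belongs to $S$, so it equals $P_Kd$ for every closed convex $K$ with $S\subset K\subset E$. Also, $S(v)=E$ whenever $v^{(2)}<0$. The formula therefore applies to Algorithm 2. It applies to Algorithm 1 if the previous iterate has a negative second coordinate. The next iterate is $x^+(1,-\varepsilon m^+)$, where

$$x^+=x\big(1-\beta+\beta(1-\alpha)\omega\big),\qquad m^+=\frac{\beta(1-\alpha)\omega-(1-\beta)m}{1-\beta+\beta(1-\alpha)\omega}.$$

Choose a nondegenerate compact interval $J\subset(0,\infty)$ centered at $m_0$ on which $\Lambda(\cdot,0)>0$. At $\varepsilon=\alpha=0$, we have $m^+-m_0=-(1-\beta)(m-m_0)$, so $J$ is mapped into its interior. By continuity, for all small $\varepsilon$ and $\alpha$, we have $\Lambda>0$ and $m^+\in J$ for every $m\in J$.

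Fix such an $\varepsilon>0$, so that $\omega_0:=\min_J\omega>1$. Choose $\bar\alpha>0$ small enough for this invariance and for $(1-\bar\alpha)\omega_0>1$. Start from $w_0=(1,-\varepsilon m_0)$ and $w_1=(1,\varepsilon m_0)$. By symmetry and induction, the second coordinates alternate in sign and $m$ remains in $J$. At each step, the first coordinate is multiplied by at least $1-\beta+\beta(1-\bar\alpha)\omega_0>1$. □

The next example shows that Theorem 3.1(b) depends on the older half-space.

**Example 5.2.** Let $H=\mathbb R^2$, $Gw=w^{(2)}$ and $s(w)=1+|w^{(2)}|-w^{(1)}$, so that $w^*=(1,0)$. Run (3.2) with $\beta_n\equiv1$, $\rho_n\equiv2$ and $K_n=S_n$. If $w_n=(\frac12,\pm\frac12)$, then

$$d_n=(1-\alpha_n)(\tfrac12,\mp\tfrac12),\qquad S_n=\{w:1\pm w^{(2)}-w^{(1)}\le0\},\qquad w_{n+1}=(\tfrac12,\mp\tfrac12).$$

Thus the iterates cycle for every $\{\alpha_n\}$ satisfying (A3). With $K_n=S_n\cap S_{n-1}$, they converge to $w^*$ by Theorem 3.1.

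We now turn to operators whose range is not closed. For $0<a<b$, let $H[a,b]$ be the spectral subspace of $T$ corresponding to $[a,b]$. It is orthogonal to $\ker G$ and invariant under $R$.

**Lemma 5.3.** *Suppose that the range of $G$ is not closed. Given $b>0$, $t\in(0,1)$ and an integer $l\ge1$, there are $a\in(0,b)$ and a unit vector $v\in H[a,b]$ such that*

$$|\langle R^iv,R^jv\rangle|<t\qquad(0\le i<j<l).$$

*Proof.* Since the range is not closed, the positive part of the spectrum of $T$ accumulates at zero. This settles $l=1$.

Suppose that $a$ and $v$ work for $l$. Choose a spectral value $\lambda\in(0,ta/2)$. The operator $I-T/\lambda$ is invertible on $H[a,b]$, and $g=(I-T/\lambda)^{-1}v\in H[a,b]$ satisfies $\|g\|\le\lambda/(a-\lambda)<t$. For $k\ge2$, take a unit vector $y_k\in H[\lambda-\lambda/k,\lambda+\lambda/k]$. It is orthogonal to $H[a,b]$. Put

$$x_k=g+(1-\|g\|^2)^{1/2}y_k.$$

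Then $x_k$ is a unit vector in $H[\lambda/2,b]$, and $x_k-Tx_k/\lambda\to v$. Taking squared norms gives

$$\lambda^{-2}\|Tx_k\|^2-2\lambda^{-1}\|Gx_k\|^2\to0.$$

Since $\|Tx_k\|\ge\lambda/2$, we obtain $2\|Gx_k\|^2/\|Tx_k\|^2\to1/\lambda$. Hence $Rx_k\to v$. By continuity of $R$ outside $\ker G$, we have $R^{j+1}x_k\to R^jv$ for $0\le j<l$. Finally,

$$|\langle x_k,R^jv\rangle|=|\langle g,R^jv\rangle|\le\|g\|<t.$$

So $\lambda/2$ and $x_k$ work for $l+1$ when $k$ is large. □

**Proposition 5.4.** *Suppose that $G$ is not injective and that its range is not closed. Let $\{\alpha_n\}$ satisfy (A3), let $\beta_n\equiv1$ and $\rho_n\equiv2$, and fix an integer $M\ge2$. There exist a Lipschitz convex function $s$ with $\Gamma\ne\emptyset$ and a point $w_1$ such that (3.2), with*

$$K_n=S_n\cap\dots\cap S_{n-M+1}\qquad(S_j:=S_1\text{ for }j\le0),$$

*does not converge weakly. For $M=2$, this is iteration (1.2) with $w_0=w_1$.*

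*Proof.* We first prescribe a trajectory. Then, as is usual in convex interpolation, we realize it by a supremum of affine functions.

**Step 1. The trajectory.** Put $N_1=1$. Let $N_{k+1}$ be the least integer that is at least $N_k+M$ and satisfies

$$\vartheta_k:=\prod_{n=N_k}^{N_{k+1}-1}(1-\alpha_n)\le\frac12.$$

We call $\{N_k,\dots,N_{k+1}-1\}$ the $k$th block and denote its length by $l_k$. For $n$ in this block, put $t_n=\prod_{i=N_k}^{n-1}(1-\alpha_i)$. By minimality of $N_{k+1}$,

$$1\ge t_n\ge\min\big\{\tfrac12,\ (1-\sup_i\alpha_i)^M\big\}>0.$$

Apply Lemma 5.3 successively, with pairwise disjoint spectral intervals. This gives unit vectors $v_n$ such that, within the $k$th block, $v_{n+1}=Rv_n$ and $|\langle v_n,v_m\rangle|<1/(2l_k)$ for $n\ne m$. Different blocks lie in orthogonal spectral subspaces.

Take a unit vector $f\in\ker G$, and set

$$w_n=t_n(f+v_n),\qquad d_n=(1-\alpha_n)Rw_n.$$

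All these points have norm at most $\sqrt2$. By Lemma 2.1(ii), $d_n=w_{n+1}$ unless $n$ is the last index of a block. For $N=N_{k+1}$, we have

$$d_{N-1}=\vartheta_k(f+Rv_{N-1}),\qquad w_N=f+v_N.$$

Since $\langle w_{N_k},f\rangle=1$ and $\limsup_k\langle w_{N_{k+1}-1},f\rangle\le\frac12$, the sequence $\{w_n\}$ does not converge weakly.

**Step 2. The function $s$.** The Gram matrix of the vectors $v_n$ in each block is at least $\frac12I$. Their dual basis, taken in their span, therefore consists of vectors of norm at most $\sqrt2$. Dividing these by $t_n$, we obtain a bounded sequence $\{\varphi_n\}$ with

$$\langle\varphi_n,f\rangle=0,\qquad\langle\varphi_n,w_n\rangle=1,\qquad\langle\varphi_n,w_m\rangle=0\quad(m\ne n).$$

For each $N=N_{k+1}$, define

$$\chi_N(w)=\langle d_{N-1}-w_N,\ w-w_N\rangle,$$

$$\psi_N=25(\varphi_{N-M}-\varphi_{N-1})-8\sum_{N-M<m<N-1}\varphi_m+8\sum_{N<m<N+M}\varphi_m.$$

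Then $|\chi_N(w_m)|\le8$ for all $m$. Since $f$, $Rv_{N-1}$ and $v_N$ are orthonormal, we also have $\chi_N(3f)=2\vartheta_k-1\le0$. Put

$$\ell_{N-M}=\chi_N+\langle\psi_N,\cdot\rangle,\qquad\ell_{N-1}=\chi_N-\langle\psi_N,\cdot\rangle.$$

The indices $N-M$ and $N-1$ are distinct and lie in the $k$th block. For every remaining index, put $\ell_n=25\langle\varphi_n,\cdot\rangle$. Direct evaluation gives, for all $n$,

$$\ell_n(3f)\le0,\qquad\ell_n(w_n)\ge17,\qquad\ell_n(w_m)\le16\quad(m\ne n), \tag{5.1}$$

$$\ell_n(w_m)\le0\qquad(n<m\le n+M). \tag{5.2}$$

The gradients of the $\ell_n$ are uniformly bounded. By (5.1), $s=\sup_n\ell_n$ is finite, convex and Lipschitz, and $3f\in\Gamma$. Moreover, $s=\ell_n$ near $w_n$. The subgradient at $w_n$ is thus unique, and $S_n=\{\ell_n\le0\}$.

**Step 3. The algorithm follows the trajectory.** By (5.2), $w_{n+1}\in K_n$ for all $n$. If $n$ is not the last index of a block, then $P_{K_n}d_n=d_n=w_{n+1}$.

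Let $n=N-1$ with $N=N_{k+1}$. The functions $\ell_{N-M}$ and $\ell_{N-1}$ are among those defining $K_n$, and their sum is $2\chi_N$. Hence

$$\langle d_{N-1}-w_N,\ w-w_N\rangle\le0\qquad\text{for all }w\in K_n.$$

Therefore $P_{K_n}d_n=w_N$. By induction, (3.2) produces the prescribed trajectory. □

We say that an algorithm *solves* a class of problems if it converges strongly to $w^*$ for every problem in the class that satisfies Assumption 1, for all starting points and subgradient choices, and for every $\{\alpha_n\}$ satisfying (A3).

**Theorem 5.5.** *Let $\beta_n\equiv\beta\in(0,1]$ and $\rho_n\equiv\rho>0$.*

(i) *Iteration (1.2) solves all problems if and only if $\rho+2\beta\le4$ and $(\beta,\rho)\ne(1,2)$.*

(ii) *Iteration (1.2) solves all problems in which $G$ has closed range if and only if $\rho+2\beta\le4$.*

(iii) *Algorithm 2 solves all problems if and only if $\rho+2\beta\le4$.*

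(iv) *Let $(\beta,\rho)=(1,2)$ and $H_2=\{0\}$, and fix $G$. Iteration (1.2) solves all problems with this operator if and only if $G$ has closed range or is injective.*

*Proof.* Sufficiency follows from Theorems 3.1 and 4.1. Proposition 5.1 shows that $\rho+2\beta\le4$ is necessary in (i)–(iii). Proposition 5.4 with $M=2$ excludes $(1,2)$ in (i) and gives necessity in (iv). □

**Remark 5.6.** Corollary 3.3 is sharp as well. Take an example from Proposition 5.1, or from Proposition 5.4 with $M=2$, and denote its space, operator and function by $X$, $D$ and $s$. Put $H_1=H_2=X$, $A=D$, $B=-D$ and $c=q=s$. Start (3.10) with both components equal to the starting points of the example. Then $x_n=y_n$ for all $n$, and $\{x_n\}$ follows (1.2) for $D$ with $\rho_n=2\tau_n$.

Thus (3.10) can fail for every constant pair with $\tau+\beta>2$. In particular, the range $(0,2)$ given in [12] is too large for the componentwise stepsize. The extra assumption on $G$ at $(\beta,\tau)=(1,1)$ cannot be omitted either.

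**Remark 5.7.** The third algorithm of [12] does not admit $\rho_n\equiv2$ under (A3). The reason is that (A3) alone does not guarantee convergence of Halpern's iteration for a nonexpansive map; compare Suzuki [18]. For $H=\mathbb R$, $G=0$ and $s(w)=|w-1|$, that algorithm becomes

$$w_{n+1}=(1-\alpha_n)(2-w_n).$$

Take $w_1=0$, $\alpha_{2k-1}=(k+1)^{-2}$ and $\alpha_{2k}=(k+1)^{-1}$. Then

$$0\le(k+1)w_{2k+1}\le kw_{2k-1}+\frac{2k}{(k+1)^2}.$$

It follows that $w_{2k-1}<\frac12$ and $w_{2k}>1$ for all $k$, so the algorithm never stops. Also $w_{2k+1}\le2\log(k+1)/(k+1)\to0$, whereas $w^*=1$.

## 6. Conclusion

For consistent problems with subgradients bounded on bounded sets, we determined all constant parameters $\beta\in(0,1]$ and $\rho>0$ for which iteration (1.2) always converges strongly to the minimum-norm solution. They form the region $\rho+2\beta\le4$ with the point $(1,2)$ removed. That point is admissible when $G$ has closed range or is injective, and for every $G$ when the half-space is built at the point being projected. The convergence theorems also allow variable parameters. They concern convergence only, and we make no claim that the larger stepsizes are faster.
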